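# MULTIVARIATE DATA SHARPENING UNDER UNIFORM STAR-UNIMODALITY

Claude

*Autonomous unpublished manuscript*

*Abstract:* We develop theory for unimodal data sharpening in any number of dimensions. The data are moved through the least total Euclidean distance for which their kernel estimator becomes uniformly star-unimodal, meaning that its gradient points towards the mode to within a fixed acute angle. On the line this is ordinary unimodality. We use sufficiently smooth kernels of Wendland type, and suppose that the true density is positive and continuously differentiable, has a finite mean, and satisfies the constraint strictly. Under the usual bandwidth condition for gradient estimation, we show that on each compact set excluding the mode, with probability converging to 1, no datum is moved and the estimator is unchanged. The proof rests on a locality theorem for arbitrary, nonrandom datasets. Suppose in addition that the mode is nondegenerate, the tails are regular and polynomial, the bandwidth is of optimal order, and the constraint is centred at the mode of the kernel estimator. Then the unchanged region extends, up to a logarithmic factor, to the places where noise overwhelms the gradient. The angle condition cannot in general be dropped: under plain star-unimodality, in dimension 29 or more, the sharpened estimator can diverge in the body of the distribution.

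*Key words and phrases:* Data sharpening, heavy tailed distributions, kernel methods, multivariate density estimation, optimal transport, shape constraint, star-unimodal density, Wendland kernel.

## 1. Introduction

A kernel estimator of a unimodal density usually has the correct shape in the body of the distribution. Its faults lie near the mode, where the density is flat, and in the tails, where data are sparse. A method for enforcing unimodality should repair those faults and do nothing else. If it succeeds, then what is known about the kernel estimator in the body, from limit theorems to confidence bands, applies also to the constrained estimator.

Data sharpening (Braun and Hall (2001)) enforces a constraint by moving the data as little as possible. Hall and Kang (2005) showed that on the line, with $L_1$ distance, it has the property just described. Their theorem assumes that unimodality can be achieved by a total movement of $o(n^{2/5})$, where $n$ is sample size, and they verified this for smooth tails decreasing like $|x|^{-\alpha}$ with $\alpha>8$. They also suggested applying the method to multivariate data, for which competing techniques are scarce. To our knowledge no theory has been given for that case. We provide it here.

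There are two obstacles. The first is that the univariate argument is global. It bounds the change in the estimator at any point by the distance moved by the whole sample. In $d$ dimensions, with bandwidth $h\asymp n^{-1/(d+4)}$, it would need that distance to be $o(h^{-2})$. When $d\ge3$ this fails even for normal data, which contain at least a constant multiple of $h^{-d}$ isolated points, each forcing a movement of order $h$. The tails then account for enough movement to destroy the estimator at places in the body, and we must show that an optimal sharpening does not spend it there.

The second obstacle is the meaning of unimodality. Connectedness of level sets says little when $d\geq2$, since two bumps can be joined by a ridge of negligible mass. A standard alternative is star-unimodality, which asks that the density decrease along each ray from the mode (Dharmadhikari and Joag-Dev (1988)). We show that this is also too weak, at least when $d\ge29$. It permits long thin needles that reach out towards outliers, and the optimal sharpening can become unbounded in the body. We therefore require the gradient to point towards the mode to within a fixed acute angle, which may be as near a right angle as desired.

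For this constraint we prove, in every dimension, a deterministic locality theorem. Suppose the kernel estimator satisfies the constraint, with room to spare, on a shell around the mode that is well supplied with data. If the average movement within the shell is below a threshold that depends on neither $n$ nor $h$, then nothing at all moves in the middle of the shell. For random samples it follows that a total movement of $o(n)$ suffices, and we show that a finite mean guarantees this. Under further conditions we locate the inner and outer limits of the region that is guaranteed to be unchanged.

The proof cuts out a shell, restores the original data there, and repairs the two seams by duplicating and deleting a few points. Showing that small energy forces smaller energy on a smaller set is a familiar plan in the calculus of variations; see De Giorgi, Carriero and Leaci (1989), Alberti, Choksi and Otto (2009) and, for optimal transport, Goldman and Otto (2020). The difficulty particular to our problem is the repair. It must use points of equal weight, and must preserve the constraint exactly beside a region where there may be no slack.

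Our results concern exact minimisers of $L_1$ distance, and we do not discuss computation. Unlike Hall and Kang, we require a positive density and place a Fourier condition on the kernel. That condition admits the higher-order Wendland kernels, but not the biweight or the Gaussian.

Other ways of imposing shape on a univariate kernel estimator include rearrangement (Fougères (1997), Birke (2009)) and tilting (Hall and Huang (2002)). Wolters (2012) gave an algorithm for unimodal sharpening. Multivariate likelihood methods under log-concavity were treated by Cule, Samworth and Stewart (2010) and Xu and Samworth (2021). Sharpening is a form of Wasserstein projection. Cumings-Menon (2018) studied a regularised projection of a kernel estimator on a mesh, and obtained its limit law when the true density is interior to the constraint set, so that the constraint is eventually inactive everywhere. In our problem it typically stays active in the tails. Matsuda and Wong (2026) established consistency and structural properties of univariate projections in Wasserstein distances of order greater than 1.

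Section 2 defines the estimator, Section 3 states our results, and Section 4 contains the proofs.

## 2. Methodology

Fix $\theta\in[0,1)$. Given a centre $m\in\mathbb R^d$, put $e(x)=(x-m)/|x-m|$, and define the *margin* of a continuously differentiable function $g$ by
$$Mg(x)=-e(x)\cdot\nabla g(x)-\theta\,|\nabla g(x)|,\qquad x\ne m .$$
We call $g$ *$\theta$-unimodal about $m$* if $Mg\ge0$. The case $\theta=0$ is star-unimodality, and we refer to the case $\theta>0$ as uniform star-unimodality. When $d=1$, every $\theta$ gives ordinary unimodality. The margin is positively homogeneous in $g$, and
$$M(g_1+g_2)\ge Mg_1+Mg_2,\qquad |Mg_1-Mg_2|\le2\,|\nabla g_1-\nabla g_2| . \tag{2.1}$$

A smooth density with convex level sets is $\theta$-unimodal if each level set lies between two balls, centred at $m$, whose radii have ratio at least $\theta$. By Kantorovich's inequality, a smooth unimodal elliptical density whose scatter matrix has condition number $\kappa$ is $\theta$-unimodal for $\theta\le2\kappa^{1/2}/(1+\kappa)$.

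Write $K_h(x)=h^{-d}K(x/h)$. The kernel estimator computed from $\mathcal X=\{X_1,\dots,X_n\}$ is
$$\hat f_{\mathcal X}(x)=n^{-1}\sum_{i=1}^nK_h(x-X_i).$$
An *optimal sharpening about $m$* is a dataset $\mathcal Y=\{Y_1,\dots,Y_n\}$, ties being allowed, that minimises
$$D(\mathcal X,\mathcal Y)=\sum_{i=1}^n|X_i-Y_i|$$
subject to $\hat f_{\mathcal Y}$ being $\theta$-unimodal about $m$. In the *free* version of the method we minimise over $m$ too; for $d=1$ this is the $L_1$ estimator of Hall and Kang (2005). In the *anchored* version we take $m=\tilde m$, a global maximiser of $\hat f_{\mathcal X}$. In both cases $\hat m$ denotes the centre used.

We assume that $K$ is a continuous, spherically symmetric probability density, nonincreasing in $|x|$ and positive exactly on $\{|x|<1\}$, whose Fourier transform satisfies
$$c\,(1+|\omega|)^{-s}\le K^{\rm Ft}(\omega)\le C\,(1+|\omega|)^{-s}$$
for some $c,C>0$ and $s\ge(d+2)^3$. Call this condition $({\rm C}_K)$. It implies that $K$ has three continuous derivatives. We have not tried to minimise $s$. The Wendland kernels
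$$K(x)\propto\int_{|x|}^1t\,(1-t)^{\lfloor d/2\rfloor+j+1}\,(t^2-|x|^2)^{j-1}\,dt,\qquad |x|\le1, \tag{2.2}$$
obey the Fourier bounds with $s=d+2j+1$ (Wendland (2005, Theorem 10.35)), and so satisfy $({\rm C}_K)$ for large integers $j$. They are polynomials in $|x|$ on their support, and after rescaling they approach the Gaussian kernel as $j$ increases (Chernih, Sloan and Womersley (2014)).

Placing all the data at $m$ is feasible, the constraint is closed, and a feasible centre lies within $h$ of some $Y_i$. Hence minimisers exist. They need not be unique, and our statements hold simultaneously for all of them.

If $Y_i\ne X_i$ we call the closed segment from $X_i$ to $Y_i$ a *path*. A set is *undisturbed* if no path meets it, so that no datum leaves it, enters it or crosses it. If the $h$-neighbourhood of a set is undisturbed, then $\hat f_{\mathcal Y}=\hat f_{\mathcal X}$ on the set.

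## 3. Theoretical Properties

Our first result involves no sampling model. Given $m$, a radius $R>0$, a level $\lambda>0$ and a constant $\Gamma\ge1$, let $\mathcal A=\{x:R\le|x-m|\le6R\}$, and consider the conditions
$$\frac\lambda\Gamma\le\hat f_{\mathcal X}\le\Gamma\lambda,\qquad|\nabla\hat f_{\mathcal X}|\le\frac{\Gamma\lambda}R,\qquad M\hat f_{\mathcal X}\ge\frac\lambda{\Gamma R}\qquad\text{on }\mathcal A, \tag{3.1}$$
$$h\le\epsilon R,\qquad n\lambda h^{d+2}\ge\epsilon^{-1}R^2\log(R/h). \tag{3.2}$$
Let $D_{\mathcal A}$ be the total length of the parts of paths that lie in $\mathcal A$.

**Theorem 3.1.** *Let $d\ge1$, $0<\theta<1$ and $\Gamma\ge1$, and assume $({\rm C}_K)$. There exists $\epsilon>0$, depending only on $d$, $\theta$, $\Gamma$ and $K$, with the following property. If $\mathcal X$ is any dataset satisfying (3.1) and (3.2), if $\mathcal Y$ is an optimal sharpening about $m$, and if*
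$$D_{\mathcal A}\le\epsilon\,n\lambda R^{d+1}, \tag{3.3}$$
*then $\{x:3R\le|x-m|\le4R\}$ is undisturbed.*

The shell contains of order $n\lambda R^d$ data, so (3.3) asks only that the movement per datum be a small fraction of the radius. The rest of the sample, however irregular, enters only through (3.3). For comparison, the Taylor expansion used by Hall and Kang (2005) would need the right hand side of (3.3) to be smaller by the factor $(h/R)^{d+2}$.

Now let $\mathcal X$ be a random sample from a density $f$. Let $\mathcal F_\theta$ be the class of positive, continuously differentiable densities on $\mathbb R^d$ that have a finite mean and, for some centre $m_f$, satisfy $Mf(x)>0$ for all $x\ne m_f$.

**Theorem 3.2.** *Let $d\ge1$, $0<\theta<1$ and $f\in\mathcal F_\theta$. Assume $({\rm C}_K)$, $h\to0$ and $nh^{d+2}/\log n\to\infty$. Then, for both the free and the anchored version, $D(\mathcal X,\mathcal Y)/n\to0$ and $\hat m\to m_f$ in probability. Moreover, for each compact set $\mathcal S$ not containing $m_f$,*
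$$P\{\mathcal S\text{ is undisturbed, and }\hat f_{\mathcal Y}=\hat f_{\mathcal X}\text{ on }\mathcal S\}\to1. \tag{3.4}$$

The bandwidth condition is the usual one for uniform consistency of $\nabla\hat f_{\mathcal X}$. By (3.4), every weak limit theorem and asymptotic confidence band for $\hat f_{\mathcal X}$ or its derivatives on $\mathcal S$ is valid for $\hat f_{\mathcal Y}$. The proportion of data moved tends to zero, and so $\int|\hat f_{\mathcal Y}-\hat f_{\mathcal X}|\to0$ in probability. When $d=1$ the theorem covers tails of size $|x|^{-\alpha}$ for all $\alpha>2$, with no conditions on higher derivatives.

Next we ask how close to the mode, and how far into the tails, the undisturbed region reaches. Let $({\rm C}_f)$ be the condition that $f$ has two continuous derivatives near $m_f$, and that $A=-\nabla^2f(m_f)$ satisfies $v\cdot Av>\theta|v||Av|$ for all $v\ne0$. For $\alpha>d+1$, let $({\rm C}_\alpha)$ be the condition that $f(x)\asymp|x|^{-\alpha}$ and $|\nabla f(x)|\asymp Mf(x)\asymp|x|^{-\alpha-1}$ as $|x|\to\infty$. Put
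$$\xi_n=(nh^{d+2}/\log n)^{1/(\alpha+2)}.$$

**Theorem 3.3.** *Assume the conditions of Theorem 3.2, together with $({\rm C}_f)$ and $h\asymp n^{-1/(d+4)}$, and use the anchored version. Suppose either that $R_n$ is constant, or that $({\rm C}_\alpha)$ holds and $R_n=o(\xi_n)$. Then there exist random variables $L_n=O_p(1)$ such that, with probability converging to 1, the set $\{x:L_nh\le|x-\tilde m|\le R_n\}$ is undisturbed. Furthermore,*
$$\sup_{|x-\tilde m|\le R_n}|\hat f_{\mathcal Y}-\hat f_{\mathcal X}|=O_p(h^2),\qquad\int_{|x-\tilde m|\le R_n}(\hat f_{\mathcal Y}-\hat f_{\mathcal X})^2=O_p(n^{-1}). \tag{3.5}$$

The standard deviation of $\nabla\hat f_{\mathcal X}(x)$ is of size $\{f(x)/(nh^{d+2})\}^{1/2}$. It becomes comparable with $|\nabla f(x)|$ at distance $h$ from the mode and, apart from the logarithm, at distance $\xi_n$. Thus sharpening is essentially confined to places where the gradient is not reliably estimated. The integral at (3.5), which includes the mode, is negligible relative to the mean integrated squared error of $\hat f_{\mathcal X}$, whose variance term is of size $n^{-4/(d+4)}$.

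If $\theta<2\kappa^{1/2}/(1+\kappa)$, with $\kappa$ as in Section 2, then normal densities belong to $\mathcal F_\theta$ and satisfy $({\rm C}_f)$. So do multivariate $t$ densities with more than one degree of freedom, and these satisfy $({\rm C}_\alpha)$ as well.

Finally we show that Theorem 3.2, although true for every $\theta\in(0,1)$, is false in general for $\theta=0$.

**Theorem 3.4.** *Let $d\ge29$ and $h=n^{-1/(d+4)}$, and let $K$ be a kernel (2.2) satisfying $({\rm C}_K)$. There exist a density $f$, spherically symmetric about 0 and belonging to $\mathcal F_\theta$ for every $\theta<1$, and a sequence of sample sizes, along which the free version with $\theta=0$ satisfies $\sup_{|x|=1}\hat f_{\mathcal Y}(x)\to\infty$ in probability.*

We do not claim that 29 is the least such dimension. The case $\theta=0$ remains open for $2\le d\le28$.

## 4. Technical Arguments

### 4.1. Preliminaries

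Write $B(x,r)$ for the closed ball with centre $x$ and radius $r$, and $c,C$ for positive constants that may change from line to line. In this subsection $m=0$.

Put $\theta_1=(1+\theta)/2$. For $|x|\ge h/(1-\theta)$,
$$\begin{aligned}M\{K_h(\cdot-y)\}(x)&\ge0\quad\text{if }|y|\le|x|-\theta_1h,\\ M\{-K_h(\cdot-y)\}(x)&\ge0\quad\text{if }|y|\ge|x|+\theta_1h.\end{aligned} \tag{4.1}$$
Indeed, $\nabla K_h(x-y)$ is a nonnegative multiple of $y-x$, and vanishes unless $|x-y|<h$. In the first case $(x-y)\cdot e(x)\ge|x|-|y|\ge\theta h$. In the second,
$$(y-x)\cdot e(x)=\frac{|y|^2-|x|^2-|x-y|^2}{2|x|}\ge\theta_1h-\frac{h^2}{2|x|}\ge\theta h .$$
By (2.1) and (4.1), the margin at $x$ is not reduced by adding points sufficiently far inside $x$, or by deleting points sufficiently far outside.

Suppose $|x|\ge2h$, and $H$ is a function of $|y|$ that is monotone in $|y|$ on $B(x,h)$. By symmetry $\nabla K_h*H(x)$ is parallel to $e(x)$. Since $e(x)\cdot e(y)\ge\frac12$ on $B(x,h)$, it points in the direction in which $H$ increases, and
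$$|\nabla K_h*H(x)|\ge\tfrac12\int K_h(x-y)\,|\nabla H(y)|\,dy. \tag{4.2}$$

**Lemma 4.1.** *If $\mathcal Y$ is an optimal sharpening, $|z|>5h$, and $M\hat f_{\mathcal Y}\ge4\sup|\nabla K|/(nh^{d+1})$ on $B(z,5h)$, then no path contains $z$.*

**Proof.** By (2.1), any one point of $\mathcal Y$ may be relocated within $B(z,4h)$ without violating the constraint. Hence each $Y_j\in B(z,3h)$ equals $X_j$, for otherwise we could move it slightly towards $X_j$.

Suppose the $i$th path contains $z$. Then $|Y_i-z|>3h$. Let $z'$ be the point of the path at distance $2h$ from $z$ in the direction of $Y_i$. The margin at $z'$ is positive, so some $Y_j$ lies within $h$ of $z'$, and $Y_j=X_j$. Send $X_i$ to $z$ and $X_j$ to $Y_i$. The effect on $\mathcal Y$ is to relocate one point from $Y_j$ to $z$, while $D$ falls by at least $h$. This is a contradiction.

The next lemma is where the lower bound on $K^{\rm Ft}$ is needed.

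**Lemma 4.2.** *Let $T=\phi\,\nabla K$, where $\phi$ is infinitely differentiable. For all $\Lambda,L\ge1$, integers $j>d$ and locally finite signed measures $\sigma$,*
$$\Big|\int T\,d\sigma\Big|\le C\Lambda^{d+1}\sup_{B(0,L)}|K*\sigma|+C\big(\Lambda^{d+1-s}+\Lambda^{d+1}L^{-j}\big)\,|\sigma|\{B(0,L+1)\},$$
*where $C$ depends only on $K$, $j$ and bounds for finitely many derivatives of $\phi$ on $B(0,2)$.*

**Proof.** Multiplying $K$ or $\nabla K$ by a smooth function, which may be taken compactly supported, convolves its transform with a rapidly decreasing function. Hence every derivative of $K^{\rm Ft}$ is $O\{(1+|\omega|)^{-s}\}$, and every derivative of $T^{\rm Ft}$ is $O\{(1+|\omega|)^{1-s}\}$. By $({\rm C}_K)$, the ratio $T^{\rm Ft}/K^{\rm Ft}$ and all its derivatives are $O(1+|\omega|)$.

Let $\Theta$ be a smooth, even, compactly supported function that equals 1 on the unit ball, and define $Q$ by $Q^{\rm Ft}(\omega)=\Theta(\omega/\Lambda)\,T^{\rm Ft}(\omega)/K^{\rm Ft}(\omega)$. Fourier inversion gives
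$$|Q(v)|\le C\Lambda^{d+1}(1+|v|)^{-j},\qquad\sup|T-K*Q|\le C\Lambda^{d+1-s}.$$
Let $Q_L$ equal $Q$ on $B(0,L)$ and 0 elsewhere. Then $T-K*Q_L$ vanishes outside $B(0,L+1)$, and is bounded by $C(\Lambda^{d+1-s}+\Lambda^{d+1}L^{-j})$. Since $\int K*Q_L\,d\sigma=\int Q_L\,(K*\sigma)$, the lemma follows.

### 4.2. Proof of Theorem 3.1

Put $N=n\lambda R^d$, and rescale so that $m=0$ and $R=1$. Define
$$\mu=N^{-1}\sum_i\delta_{X_i},\qquad\nu=N^{-1}\sum_i\delta_{Y_i},\qquad u=K_h*\mu,\qquad g=K_h*(\nu-\mu).$$
Let $\tau$ be $N^{-1}$ times the sum of the length measures on the paths, so that for smooth $\phi$,
$$\Big|\int\phi\,d(\nu-\mu)\Big|\le\int|\nabla\phi|\,d\tau. \tag{4.3}$$
The hypotheses now state that $\Gamma^{-1}\le u\le\Gamma$, $|\nabla u|\le\Gamma$ and $Mu\ge\Gamma^{-1}$ on $\mathcal A$, and that
$$h\le\epsilon,\qquad Nh^{d+2}\ge\epsilon^{-1}\log(1/h),\qquad\tau(\mathcal A)\le\epsilon .$$
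In this proof constants depend only on $d,\theta,\Gamma,K$. The notation $o(\cdot)$ refers to $\epsilon\to0$, and is uniform in everything else.

*Step 1: A change at one point requires movement nearby.* We claim that for $3/2\le|x|\le11/2$, and $\eta$ less than a small constant,
$$|g(x)|\ge\eta\quad\text{implies}\quad\tau\{B(x,\eta+h)\}\ge c\,\eta^{d+2}. \tag{4.4}$$
The constraint gives $v\cdot\nabla K_h*\nu(y)\le0$ whenever $|v-e(y)|\le\theta$. Put $t=\eta/(4\Gamma)$. For small $\eta$ it follows that
$$K_h*\nu(x+tv)\le K_h*\nu(x)\le K_h*\nu(x-tv)\qquad\text{if }|v-e(x)|\le\theta/2.$$
For these $v$ we also have $|u(x\pm tv)-u(x)|\le\eta/2$. Hence $g$ has constant sign, and $|g|\ge\eta/2$, on a ball of radius $\theta t/2$ within $B(x,\eta)$. Take a smooth $\phi\ge0$, supported on that ball, with $\int\phi\ge c\eta^d$ and $|\nabla\phi|\le C/\eta$. Applying (4.3) to $K_h*\phi$ gives (4.4).

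In particular $g=o(1)$ on this region. Since $K$ is bounded, and bounded away from zero on $B(0,\frac12)$, we obtain for $2\le|x|\le5$ and $h\le a\le\frac14$,
$$c\,a^d\le\mu\{B(x,a)\}\le Ca^d,\qquad\nu\{B(x,a)\}\le Ca^d. \tag{4.5}$$

We record a consequence. Suppose a random measure $\sigma$ is a sum of independent terms, the $i$th consisting of at most two atoms of mass $1/N$ at each of $X_i$ and $Y_i$. At most $CNh^d$ terms contribute to $\nabla K_h*\sigma(x)$, each is bounded by $C/(Nh^{d+1})$, and the sum has Lipschitz constant at most $Ch^{-2}$ in $x$. Hoeffding's inequality on a grid of mesh $h^3$ shows that for each fixed $\eta>0$,
$$P\Big\{\sup_{2\le|x|\le5}|\nabla K_h*(\sigma-E\sigma)(x)|>\eta\Big\}\le Ch^{-3d}\exp(-c\eta^2Nh^{d+2})=o(N^{-1}). \tag{4.6}$$

*Step 2: Cutting off at the scale of the bandwidth.* Put $b=(d+2)^{-2}$ and $q=(d+2)(1+b)$. Since $s\ge(d+2)^3$, we may choose $\gamma$ with $(s-d-1)^{-1}<\gamma<b/(d+1)$. Then choose $\beta>0$ so small that
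$$(1-\beta)(1+b)>1,\qquad b-\gamma(d+1)\ge3\beta,\qquad\gamma(s-d-1)-d\beta\ge1+3\beta .$$
Let $a_0=h^{1-\beta}$. Then $h\le a^{1+\beta}$ for $a\ge a_0$, and
$$a_0^{1+3\beta}=o(h),\qquad a_0^q=o(h^{d+2}). \tag{4.7}$$

Let $\phi$ be a smooth function whose derivatives of order $j$ are bounded by $C_jh^{-j}$, for each $j\ge0$. For $2\le|x|\le5$ and $a_0\le a\le\epsilon^{1/(d+3)}$ we claim that
$$\tau\{B(x,a)\}\le a^q\quad\text{implies}\quad|\nabla K_h*\{\phi\,(\nu-\mu)\}(x)|\le Ca^{1+3\beta}/h, \tag{4.8}$$
and that, with no condition on $\tau$,
$$\nabla K_h*(\phi\mu)(x)=u(x)\,\nabla K_h*\phi(x)+o(1/h). \tag{4.9}$$

To prove (4.8), note that its hypothesis and (4.4) give $|g|\le Ca^{1+b}$ on $B(x,a/2)$. Apply Lemma 4.2 to $\sigma(\cdot)=h^{-d}(\nu-\mu)(x+h\,\cdot)$, with $\Lambda=a^{-\gamma}$, $L=a^{-\beta}/2$ and $j$ large. Here $Lh\le a/2$, and $|\sigma|\{B(0,L+1)\}\le CL^d$ by (4.5). By the choice of $\beta$, each term in the lemma is at most $Ca^{1+3\beta}$.

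For (4.9), take $a=a_0$ and replace $\nu-\mu$ by $\mu-u(x)\,dy$. Since $|u-u(x)|\le\Gamma a_0$ on $B(x,a_0)$, the lemma gives the bound $Ca_0^{1-b}=o(1)$.

*Step 3: Reduction to a halving property.* Let $2\le R_1\le3$, $4\le R_2\le5$ and $a_0^q\le\Delta\le\epsilon$. Put $r=\Delta^{1/(d+3)}$ and $w=r^{1/7}$. In Steps 4–7 we prove that
$$\tau\{R_1<|x|<R_2\}\le\Delta\quad\text{implies}\quad\tau\{R_1+3w<|x|<R_2-3w\}\le\Delta/2. \tag{4.10}$$

Granting this, start with $R_1=2$, $R_2=5$ and $\Delta=\epsilon$, and iterate until $\Delta<a_0^q$. The successive values of $w$ form a geometric series with sum $o(1)$. By (4.7),
$$\tau\{5/2<|x|<9/2\}=o(h^{d+2}).$$
By (4.3), $\nabla g=o(1)$ for $11/4\le|x|\le17/4$, and so $K_h*\nu$ has margin at least $1/(2\Gamma)$ there. As $1/(Nh^{d+1})=o(1)$, Lemma 4.1 gives the theorem.

*Step 4: Choosing two seams.* Assume the hypothesis of (4.10). Call $B(z,a)$ *heavy* if it lies in $\{R_1<|x|<R_2\}$, $a_0\le a\le r$, and $\tau\{B(z,a)\}>a^q$. Since $q<d+3$, both $a_0$ and the radii of heavy balls are at most $\Delta^{1/q}=o(r)$.

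Let $\delta\in(0,1)$ be a constant, to be fixed in Step 5, and define
$$\rho_t(y)=\sup\big\{(a-\delta|y-z|)_+:\ B(z,a)\text{ is heavy and }\big||z|-t\big|\le4h\big\},$$
with $\sup\emptyset=0$. This function is $\delta$-Lipschitz, equals $o(r)$, and vanishes except within $o(r)$ of the sphere of radius $t$.

For $a=a_0,2a_0,4a_0,\dots$, let $\mathcal Z_a$ be a maximal set of centres of heavy balls with radii in $[a,2a)$, subject to mutual distances exceeding $4a$. The corresponding balls are disjoint, so $\mathcal Z_a$ has at most $\Delta a^{-q}$ elements. Let $n_a(t)$ be the number of these within $5a$ of the sphere of radius $t$. By maximality and (4.5),
$$\int\rho_t\,d(\mu+\nu)\le C\sum_aa^{d+1}n_a(t)$$
for $t$ in either of the intervals $(R_1+w,R_1+2w)$ and $(R_2-2w,R_2-w)$.

Separation gives $n_a(t)\le Ca^{1-d}$, and the average of $n_a(t)$ over either interval is at most $10a\Delta a^{-q}/w$. Summing two geometric series, we see that the average of $\sum_a a^{d+1}n_a(t)$ is at most
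$$Cw^{-1}\sum_a\min(a^2,\Delta a^{d+2-q})\le Cw^{-1}\Delta^{2/(q-d)}\le CV,\qquad\text{where }V=r^{d+2+2/7}.$$
The last step uses $2/(q-d)=1-(2d+5)^{-1}$ and $(d+3)/(2d+5)\le4/7$. The average of $h^{-1}\tau\{||y|-t|\le2h\}$ is at most $4\Delta/w\le4V$. We may therefore choose $t_1$ in the first interval, and $t_2$ in the second, such that
$$\int\rho_t\,d(\mu+\nu)+h^{-1}\tau\big\{\big||y|-t\big|\le2h\big\}\le CV\qquad\text{for }t=t_1,t_2. \tag{4.11}$$
Note that $rV=o(\Delta)$ and $V=o(r^{d+1})$.

*Step 5: A competitor with fractional weights.* Let
$$\zeta(y)=h^{-1}\min(|y|-t_1,\ t_2-|y|)$$
denote depth within the seams, in units of $h$. Let $\chi$ and $H$ be fixed smooth functions of $\zeta$, each increasing from 0 to 1. We take $\chi$ to have positive derivative exactly for $1<\zeta<2$, and $H$ exactly for $0<\zeta<3$. Put $\rho=\rho_{t_2}-\rho_{t_1}$, and
$$\pi_0=\chi\mu+(1-\chi)\nu,\qquad\pi=(1+H\rho)\,\pi_0 .$$
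Thus $\pi_0$ restores the original data between the seams. The factor $1+H\rho$ adds mass just inside the outer seam, and removes mass just outside the inner one. We claim that
$$M(K_h*\pi)\ge1/(2\Gamma)\qquad\text{on }\Omega=\{\zeta>-\theta_1\}. \tag{4.12}$$

Fix $x\in\Omega$. Replacing the function $\rho$ by the constant $\rho(x)$ changes the margin at $x$ by at most $C_0\delta$, by (4.5), where $C_0\ge1$ does not depend on $\delta$. Take $\delta=1/(4C_0\Gamma)$, and make that replacement. It suffices to show that the margin is then at least $\Gamma^{-1}-o(1)$.

Suppose first that $\zeta(x)\le3+\theta_1$, so that $x$ is within $4h$ of a seam. Put $a=a_0+2|\rho(x)|=o(r)$. The ball $B(x,a)$ is not heavy, for otherwise $|\rho(x)|\ge a$. Since $\pi_0=\mu+(1-\chi)(\nu-\mu)$, results (4.7)–(4.9) give
$$\nabla K_h*\pi_0(x)=\nabla u(x)+o\{1+|\rho(x)|/h\},$$
$$\rho(x)\,\nabla K_h*(H\pi_0)(x)=u(x)\,\rho(x)\,\nabla K_h*H(x)+o\{|\rho(x)|/h\}.$$
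At the outer seam $\rho\ge0$ and $H$ decreases with radius, while at the inner seam $\rho\le0$ and $H$ increases. In both cases $\rho(x)\nabla K_h*H(x)$ is a nonnegative multiple of $-e(x)$. Its length is at least $c|\rho(x)|/h$ by (4.2), because $B(x,h)$ penetrates the layer $\{0<\zeta<3\}$ to depth at least $(1-\theta_1)h$. By (2.1) the margin is at least
$$\Gamma^{-1}-o(1)+\{c-o(1)\}\,|\rho(x)|/h,$$
as required.

Suppose next that $\zeta(x)>3+\theta_1$. Then $\pi_0=\mu$ on $B(x,h)$, and there
$$\{1+\rho(x)H\}\,\pi_0=\{1+\rho(x)\}\,\mu-\rho(x)(1-H)\,\mu .$$
The first term contributes margin at least $\Gamma^{-1}-o(1)$. If $\rho(x)>0$ the second term removes mass at radii exceeding $|x|+\theta_1h$, and if $\rho(x)<0$ it adds mass at radii less than $|x|-\theta_1h$. By (4.1) its contribution is nonnegative. This proves (4.12).

*Step 6: Returning to equal weights.* Let $U_1,\dots,U_n$ be independent and uniform on $(0,1)$. Retain $Y_i$ if $\chi(Y_i)<U_i$, and insert $X_i$ if $\chi(X_i)\ge U_i$. Then, independently for each resulting point $y$ and with probability $H(y)|\rho(y)|$, duplicate it if $\rho(y)>0$ and delete it if $\rho(y)<0$. Giving each point mass $1/N$, we obtain a measure $\nu_1$ with mean $\pi$. By (4.6) and (4.12), with probability $1-o(1)$,
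$$M(K_h*\nu_1)\ge1/(4\Gamma)\qquad\text{on }\Omega. \tag{4.13}$$

If $x\notin\Omega$ then $\chi=0$ on $B(x,h)$. In that ball, $\nu_1$ differs from $\nu$ only by duplications at radii less than $|x|-\theta_1h$, or by deletions at radii exceeding $|x|+\theta_1h$. By (4.1) the constraint holds at $x$, whatever the outcome of the randomisation.

We next bound the movement. Cut the $i$th path where $\chi$ crosses the level $U_i$, and keep the pieces on which $\chi<U_i$. If $\phi$ is 1-Lipschitz, its increments along those pieces sum to at most their total length. The sum equals
$$\phi(Y_i)\,I\{\chi(Y_i)<U_i\}-\phi(X_i)\,I\{\chi(X_i)<U_i\}$$
plus a term $\pm\phi(z)$ for each cut point $z$. Consequently
$$\int\phi\,d(\nu_1-\mu)\le\tau\{\chi<1\}+\int\phi\,d\omega, \tag{4.14}$$
where the signed measure $\omega$, which does not depend on $\phi$, has an atom $\pm1/N$ for each cut, duplication and deletion. All these atoms lie within $o(r)$ of the seams.

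The expected number of cuts in a path is the total variation of $\chi$ along it. Hence the total variation norm of $\omega$ satisfies
$$E\|\omega\|\le\int|\nabla\chi|\,d\tau+\int|\rho|\,d(\mu+\nu)\le CV,$$
by (4.11). Using Markov's inequality, fix an outcome for which (4.13) holds and $\|\omega\|\le CV$.

*Step 7: Restoring the number of points.* On the spheres of radii $t_1+3r$ and $t_2-3r$, choose a maximal set of points $z_j$ whose mutual distances exceed $3r$. The balls $B(z_j,r+h)$ are disjoint subsets of $\Omega$, on which $\nu_1=\mu$. Assign each atom of $\omega$ to some $z_j$ within distance $7r$. Let $k_j/N$ be the net mass assigned to $z_j$, so that $k_j$ is an integer. We shall delete $k_j$ data in $B(z_j,r)$ if $k_j>0$, and duplicate $|k_j|$ of them if $k_j<0$.

Let $p(y)$ be the multiple of $(r-|y-z_j|)_+$ for which $\sum_ip(X_i)=|k_j|$. By (4.5), its Lipschitz constant is at most $CVr^{-d-1}=o(1)$. Therefore $p=o(1)$, and on $B(z_j,r+h)$,
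$$\nabla K_h*(p\mu)=p\,\nabla u+o(1)=o(1).$$

Select the $X_i$ independently, with probabilities $p(X_i)$. If a sum of independent Bernoulli variables has an integer mean, then that mean is its most probable value (Darroch (1964)). There are at most $CN$ candidates, so exactly $|k_j|$ are selected with probability at least $c/N$. Comparing this with (4.6), we find a selection of exactly $|k_j|$ points whose deletion or duplication changes the gradient by at most $1/(8\Gamma)$. Make such a change for each $j$, and call the result $\nu_2$.

The measure $\nu_2$ consists of exactly $n$ points. By (2.1), (4.13) and Step 6, $K_h*\nu_2$ is $\theta$-unimodal about 0. The changes near $z_j$ cancel the net mass assigned to $z_j$, so (4.14) gives
$$\int\phi\,d(\nu_2-\mu)\le\tau\{\chi<1\}+8r\|\omega\|$$
for every 1-Lipschitz $\phi$. By Kantorovich–Rubinstein duality and Birkhoff's theorem (Villani (2003)), the supremum of the left hand side over $\phi$ is $N^{-1}$ times the least total length of a matching of $\mathcal X$ with the points of $\nu_2$. Since $\mathcal Y$ is optimal, that supremum is at least $\tau(\mathbb R^d)$. Hence
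$$\tau\{\chi=1\}\le CrV=o(\Delta).$$
As $\chi=1$ on $\{R_1+3w<|x|<R_2-3w\}$, this proves (4.10), and with it the theorem.

### 4.3. Proof of Theorem 3.2

We need one construction for the tails and another for the mode. In both lemmas the centre is 0.

**Lemma 4.3.** *Suppose (3.1) and (3.2) hold with $\epsilon$ sufficiently small. Then $\mathcal X$ has a subset that contains every $X_i$ with $|X_i|\le3R$, contains none with $|X_i|\ge4R$, and whose kernel estimator has nonnegative margin for $|x|\ge2R$.*

**Proof.** Rescale as in Section 4.2. Let $\zeta(y)=(4-|y|)/h$, define $H$ from $\zeta$ as in Step 5, and retain each $X_i$ independently with probability $H(X_i)$. Where $\zeta\le-\theta_1$, the margin is nonnegative by (4.1). Where $-\theta_1<\zeta\le3+\theta_1$, the margin of $K_h*(H\mu)$ is at least $c/h$, by (4.2) and (4.9). At the remaining points with $|x|\ge2$ it is at least $Mu\ge\Gamma^{-1}$, by (4.1). Now apply (4.6). As used here, (4.6) and (4.9) involve only $\mu$, and do not require (3.3).

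**Lemma 4.4.** *There are constants $c,C$ such that, if $a\ge Ch$ and $k\ge C(a/h)^{d+2}\log(a/h)$, we can find $Z_1,\dots,Z_k\in B(0,a)$ for which $G=\sum_iK_h(\cdot-Z_i)$ is $\theta$-unimodal and*
$$MG(x)\ge c\,k\,a^{-d-1}\min(1,|x|/h)\qquad\text{for }0<|x|\le a .$$

**Proof.** By scaling take $a=1$. Let $p$ be the density proportional to $2-|y|$ on the unit ball. The gradient of $K_h*p$ points towards 0, and has length at least $c\min(1,|x|/h)$ for $|x|\le1+\theta_1h$. For $|x|\le1-h$ this holds because $K*|\cdot|$ is spherically symmetric and convex, with positive definite Hessian at 0. For the other $x$ it follows from (4.2).

Draw $\lfloor k/2\rfloor$ points from $p$, and adjoin their reflections in 0. Fix a small $\eta>0$. If $C$ is large, Bernstein's inequality on a grid shows that with positive probability the gradient and Hessian of the resulting kernel estimator are uniformly within $\eta$ and $\eta/h$, respectively, of those of $K_h*p$. The gradient error vanishes at 0, and so is at most $\eta\min(1,|x|/h)$. This gives the required margin for $|x|\le1+\theta_1h$, and (4.1) applies beyond that radius. If $k$ is odd, put the last point at 0.

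We return to the theorem. Bernstein's inequality on a grid shows that $\hat f_{\mathcal X}\to f$ and $\nabla\hat f_{\mathcal X}\to\nabla f$ in probability, uniformly on compact sets. It also shows that on each compact set $|\nabla^2\hat f_{\mathcal X}|\le C/h$ with probability converging to 1. Since $f$ is bounded and $P(\max|X_i|\le n)\to1$, the same argument gives $\sup_x(\hat f_{\mathcal X}-K_h*f)_+\to0$ in probability. As $f$ strictly decreases along rays from $m_f$, it follows that $\tilde m\to m_f$ in probability.

Take $\tilde m$ as centre and origin, and fix a large $R$. The statements in this paragraph and the next hold with probability converging to 1. Since $\nabla\hat f_{\mathcal X}(0)=0$, we have
$$|\nabla\hat f_{\mathcal X}(x)|\le C_1\min(1,|x|/h)\qquad\text{for }|x|\le1.$$
Conditions (3.1) and (3.2) hold with $\lambda=1$ and some $\Gamma$ depending on $R$. Remove the data discarded by Lemma 4.3. Because $f>0$, their number $k$ is at least $c_Rn$, for some $c_R>0$.

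Rearrange these $k$ points as in Lemma 4.4, with a fixed $a\le1$ so small that $c\,c_R\,a^{-d-1}\ge2C_1$. The resulting estimator is $\theta$-unimodal. For $|x|\le a$ this follows from the choice of $a$, for $a\le|x|\le2R$ from $M\hat f_{\mathcal X}>0$, and for $|x|\ge2R$ from Lemma 4.3. Therefore, for either version of the method,
$$D(\mathcal X,\mathcal Y)/n\le2\,E\{|X_1-m_f|\,I(|X_1-m_f|>2R)\}+o_p(1).$$
Letting $R\to\infty$ gives $D(\mathcal X,\mathcal Y)/n\to0$ in probability.

It follows that the distribution with density $\hat f_{\mathcal Y}$ converges weakly to that with density $f$, in probability. For smooth, compactly supported $\phi\ge0$, the constraint gives
$$(1+|\hat m|)^{-1}\int{\rm div}\{(x-\hat m)\,\phi(x)\}\,\hat f_{\mathcal Y}(x)\,dx\ge0 .$$
Pass to a subsequence along which the weak convergence is almost sure. If $\hat m$ were unbounded, then in the limit $f$ would be monotone in a fixed direction, which is impossible for a density. If $m'$ is a finite limit point of $\hat m$, then $f$ is nonincreasing along rays from $m'$, and so $m'=m_f$. Thus $\hat m\to m_f$ in probability. This paragraph uses only star-unimodality of $\hat f_{\mathcal Y}$.

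Finally, with probability converging to 1, a neighbourhood of $\mathcal S$ is covered by the shells $\{3R\le|x-\hat m|\le4R\}$ for finitely many fixed values of $R$. For each of these, with $\lambda=1$ and a fixed $\Gamma$, conditions (3.1)–(3.3) hold with probability converging to 1. In both versions $\mathcal Y$ is an optimal sharpening about $\hat m$, so Theorem 3.1 gives (3.4).

### 4.4. Proof of Theorem 3.3

First let $R_n=R$ be constant. Put $Z=\nabla\hat f_{\mathcal X}-E\nabla\hat f_{\mathcal X}$. By Rosenthal's inequality, each moment of $h^{j-1}\nabla^jZ(x)$, for $j=0,1,2$, is bounded uniformly in $x$ and $n$. By Sobolev's inequality, the same holds for the supremum of $|Z|/h+|\nabla Z|$ over any cube of side $h$. Summing moments of order greater than $2d$ over a lattice of cubes, we obtain
$$\sup_x\frac{|Z(x)|/h+|\nabla Z(x)|}{(1+|x-m_f|/h)^{1/2}}=O_p(1). \tag{4.15}$$

Near $m_f$, condition $({\rm C}_f)$ gives $Mf\asymp|\nabla f|\asymp|x-m_f|$, the bias of $\nabla\hat f_{\mathcal X}$ is $O(h)$, and $E\nabla^2\hat f_{\mathcal X}$ is bounded. Since $\nabla\hat f_{\mathcal X}(\tilde m)=0$, (4.15) implies $\tilde m-m_f=O_p(h)$. Moving the centre from $m_f$ to $\tilde m$ therefore changes $Mf$ by $O_p(h)$ on bounded sets.

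Take $\tilde m$ as centre and origin. Given $\eta>0$, there are constants $L_0$ and $L_1$ such that, with probability at least $1-\eta$ for large $n$,
$$M\hat f_{\mathcal X}(x)\ge c|x|\ \text{ for }L_0h\le|x|\le6R,\qquad|\nabla\hat f_{\mathcal X}(x)|\le L_1|x|\ \text{ for }|x|\le L_0h. \tag{4.16}$$
We may take $L_0$ larger than the constant $C$ in Lemma 4.4. We work on this event, and allow constants to depend on $\eta$.

Apply Lemma 4.4 with $a=L_0h$ and $k=\lceil L_2nh^{d+2}\rceil$, noting that $k\to\infty$. If $L_2$ is large, adding these $k$ points makes the margin nonnegative on $B(0,L_0h)$, and reduces it nowhere. Obtain them by moving any $k$ data from $\{L_3h\le|x|\le2L_3h\}$, which contains at least $cnh^d$ data with probability converging to 1. Their removal changes the margin by at most $CL_2h$, and only within $h$ of that set. By (4.16) this does no harm if $L_3$ is large. Thus the mode can be repaired by a movement of at most $Cnh^{d+3}$.

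By Theorem 3.2 we may suppose that $\{3R\le|x|\le4R\}$ is undisturbed. No path crosses this shell, and no ball of radius $h$ meets both sides of it. We may therefore replace the part of $\mathcal Y$ inside the shell by the repair just described. By optimality, the paths inside the shell have total length at most $Cnh^{d+3}$. Hence on $B(0,3R)$,
$$|\hat f_{\mathcal Y}-\hat f_{\mathcal X}|\le Ch^2,\qquad|\nabla\hat f_{\mathcal Y}-\nabla\hat f_{\mathcal X}|\le Ch .$$
Since $(nh^{d+1})^{-1}\asymp h^3$, (4.16) and Lemma 4.1 show that $\{L_4h\le|x|\le2R\}$ is undisturbed, for a large constant $L_4$. Within $B(0,R)$ the two estimators thus differ only on a set of volume $O(h^d)$. As $h^{d+4}\asymp n^{-1}$ and $\eta$ is arbitrary, the theorem follows for constant $R$.

Now assume $({\rm C}_\alpha)$. We may suppose $R_n\to\infty$. Put $R_n'=(R_n\xi_n)^{1/2}$, and fix a large $R$. Uniformly for $R\le|x|\le6R_n'$ we have $nh^{d+2}|x|^{-\alpha-2}/\log n\to\infty$. Bernstein's inequality on a grid therefore shows that the stochastic errors of $\hat f_{\mathcal X}$ and $\nabla\hat f_{\mathcal X}$ there are uniformly $o_p(|x|^{-\alpha})$ and $o_p(|x|^{-\alpha-1})$.

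The margin is a concave function of the gradient, and $e$ varies by $o(1)$ over a ball of radius $h$, so $M(K_h*f)\ge c|x|^{-\alpha-1}$ on this region. Hence, with probability converging to 1, conditions (3.1) and (3.2) hold at the radii $R_n$ and $R_n'$, with a fixed $\Gamma$ and with $\lambda=R_n^{-\alpha}$ and $(R_n')^{-\alpha}$ respectively. Moreover $M\hat f_{\mathcal X}>0$ throughout the region.

Apply Lemma 4.3 at radius $R_n'$, move the discarded data to the centre, and repair the mode as above. This is feasible, and so
$$D(\mathcal X,\mathcal Y)/n=O_p\{(R_n')^{d+1-\alpha}+h^{d+3}\}=o_p(R_n^{d+1-\alpha}).$$
Here we used $\alpha>d+1$, $R_n'/R_n\to\infty$ and $R_n^{\alpha+2}=O(h^{-2})$. This gives (3.3) at radius $R_n$, so $\{3R_n\le|x|\le4R_n\}$ is undisturbed with probability converging to 1.

The same is true of $\{3R\le|x|\le4R\}$. Between these shells $M\hat f_{\mathcal X}>0$, and so it is feasible to return all the data there to their original positions. By optimality none of them was moved. Combining this with the result for constant $R$ completes the proof.

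### 4.5. Proof of Theorem 3.4

*Step 1: The density.* Let $f$ be proportional to $\sum_{j\ge1}2^{-j}L_j^{-1}\varphi_j$, where $\varphi_j$ is the ${\rm N}(0,L_j^2I)$ density and $1=L_1<L_2<\cdots$ are integers. Then $f\in\mathcal F_\theta$ for every $\theta<1$. Put $n_j=L_j^4$.

For $j\ge2$, choose $L_j\ge\max(4^j,L_{j-1}^5)$ so large that the following holds. A sample of any given size between $n_j/2$ and $n_j$, from the mixture of the first $j-1$ components, can with probability at least $1-j^{-1}$ be moved through at most $4^{-j}n_j$, so that its kernel estimator with bandwidth $n_j^{-1/(d+4)}$ is star-unimodal about a point of $B(0,1)$. This is possible by Theorem 3.2 with $\theta=\frac12$.

Write $n=n_j$ and $L=L_j$. The statements below hold with probability converging to 1 as $j\to\infty$. No datum comes from a component beyond the $j$th. Call the data from the $j$th component *outliers*. Their number $N$ satisfies $N\asymp2^{-j}L^3\ge L^{5/2}$, and so $Nh^2/L^2\to\infty$. Let $e_1$ be a unit vector. For a small constant $c_0\le\frac14$, each of the balls $B(\pm3Le_1,L)$ contains at least $k=\lfloor c_0N\rfloor$ outliers.

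*Step 2: A star-unimodal needle.* Let $p(t)=2k(2L-t)/(3L^2)$ on $[0,L]$, and $p=0$ beyond $L$. Define $t_1<\dots<t_k$ by $\int_0^{t_i}p=i-\frac12$. The gaps between these points increase. They, and $t_1$, are at most $\delta=3L/(2k)=o(h^2/L)$. Let $G(x)$ be the sum of $K\{(x-z)/h\}$ over the $2k$ points $z=\pm t_ie_1$. We claim that $x\cdot\nabla G(x)\le0$ for $|x|\ge3h$.

By (2.2), $\nabla K(v)=-W(|v|)\,v$, where $W$ is bounded, nonincreasing, and positive on $[0,1)$. Write $x=x_1e_1+y$ with $y\perp e_1$. We may assume $|y|<h$ and, by symmetry, $x_1\ge2h$. Then
$$-h^2\,x\cdot\nabla G(x)=\sum_iw(t_i)\,\{|y|^2+x_1(x_1-t_i)\},\qquad w(t)=W(|x-te_1|/h). \tag{4.17}$$
If $x_1\ge L$, every term is nonnegative. Suppose $x_1<L$.

The function $w$ is a mixture of indicators of intervals centred at $x_1$, with half-width at most $h$. Since the gaps increase, the average of the $t_i$ in such an interval is at most the midpoint of the first and last of them, and so at most $x_1+\delta/2$. Thus (4.17) is nonnegative if $|y|^2\ge L\delta/2$, and in particular if $|y|\ge h/2$.

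If $|y|<h/2$, note that the counting function of the $t_i$ is within 1 of the integral of $p$, and that $w(t)(x_1-t)$ has total variation at most $Ch$. Therefore
$$\begin{aligned}\sum_iw(t_i)(x_1-t_i)&\ge\int_0^hw(x_1+v)\,v\,\{p(x_1-v)-p(x_1+v)\}\,dv-Ch\\&\ge c\,kh^3L^{-2}-Ch>0 .\end{aligned}$$
This proves the claim.

For $|x|\le3h$ we have $|\nabla G(x)|\le Ck|x|/(Lh)$, since $G$ is even and at most $Ckh/L$ points contribute. Arrange $N-2k\ge N/2$ further points as in Lemma 4.4, with $a$ a large constant multiple of $h$. In the normalisation of $G$ they contribute margin at least $cN|x|/h^2$ on $B(0,3h)$. The $N$ points together therefore have a star-unimodal kernel estimator.

*Step 3: The optimal sharpening reaches far out.* Sharpen the other data as in Step 1, and move the outliers to the configuration of Step 2, translated to the same centre. This is feasible. If $X\in B(3Le_1,L)$ and $0\le t\le L$, differentiation in $t$ gives $|X-te_1|\le|X|-t/4$. Fill the needle from the balls $B(\pm3Le_1,L)$. Writing $\sum'$ for summation over outliers, and noting that $NL\asymp2^{-j}n$, we obtain
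$$D(\mathcal X,\mathcal Y)\le4^{-j}n+{\sum}'|X_i|-\tfrac12\sum_{i=1}^kt_i+CN\le{\sum}'|X_i|-cNL .$$
On the other hand $D(\mathcal X,\mathcal Y)\ge\sum'(|X_i|-|Y_i|)$. Hence $\max_i|Y_i|\ge cL$.

*Step 4: A bounded estimator cannot reach so far.* The optimal movement for $\theta=0$ is at most that for $\theta=\frac12$, and so is $o_p(n)$. The argument in Section 4.3 then gives $\hat m\to0$ in probability. Let $J=\max\{1,\sup_{|x|=1}\hat f_{\mathcal Y}(x)\}$. By star-unimodality, $\hat f_{\mathcal Y}\le J$ outside the unit ball. Each ball of radius $2h$ outside $B(0,2)$ therefore contains at most $Q=CJnh^d$ of the $Y_i$.

Take $\hat m$ as origin. The set $\mathcal G=\{\hat f_{\mathcal Y}>0\}$ is star-shaped, and is the union of the open balls of radius $h$ about the $Y_i$. Suppose $tv\in\mathcal G$, where $|v|=1$ and $t\ge5$. The segment from $(t-h)v$ to $tv$ is covered by at most $Q$ of those balls, so one of them covers a piece of length at least $h/Q$. The midpoint of that piece is at least $h/(8Q^2)$ from the boundary of the ball. Hence $(t-h)v'\in\mathcal G$ for every unit vector $v'$ with $|v'-v|<h/(8Q^2t)$.

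By Step 3 we may start from $t=cL$. Repeating the argument $\lfloor cL/(2h)\rfloor$ times shows that $\mathcal G$ contains a sector with radius $cL/2$ and angle at least $c/Q^2$. Comparing volumes,
$$L^dQ^{-2(d-1)}\le Cnh^d\le CQ.$$
Thus $L\le CQ^2\le CJ^2L^{32/(d+4)}$. Since $d\ge29$, it follows that $J\to\infty$.

## References

Alberti, G., Choksi, R. and Otto, F. (2009). Uniform energy distribution for an isoperimetric problem with long-range interactions. *J. Amer. Math. Soc.* **22**, 569-605.

Birke, M. (2009). Shape constrained kernel density estimation. *J. Statist. Plann. Inference* **139**, 2851-2862.

Braun, W. J. and Hall, P. (2001). Data sharpening for nonparametric inference subject to constraints. *J. Comput. Graph. Statist.* **10**, 786-806.

Chernih, A., Sloan, I. H. and Womersley, R. S. (2014). Wendland functions with increasing smoothness converge to a Gaussian. *Adv. Comput. Math.* **40**, 185-200.

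Cule, M., Samworth, R. and Stewart, M. (2010). Maximum likelihood estimation of a multi-dimensional log-concave density (with discussion). *J. Roy. Statist. Soc. Ser. B* **72**, 545-607.

Cumings-Menon, R. (2018). Shape-constrained density estimation via optimal transport. arXiv:1710.09069.

Darroch, J. N. (1964). On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* **35**, 1317-1321.

De Giorgi, E., Carriero, M. and Leaci, A. (1989). Existence theorem for a minimum problem with free discontinuity set. *Arch. Rational Mech. Anal.* **108**, 195-218.

Dharmadhikari, S. and Joag-Dev, K. (1988). *Unimodality, Convexity, and Applications.* Academic Press, Boston.

Fougères, A.-L. (1997). Estimation de densités unimodales. *Canad. J. Statist.* **25**, 375-387.

Goldman, M. and Otto, F. (2020). A variational proof of partial regularity for optimal transportation maps. *Ann. Sci. Éc. Norm. Supér.* **53**, 1209-1233.

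Hall, P. and Huang, L.-S. (2002). Unimodal density estimation using kernel methods. *Statist. Sinica* **12**, 965-990.

Hall, P. and Kang, K.-H. (2005). Unimodal kernel density estimation by data sharpening. *Statist. Sinica* **15**, 73-98.

Matsuda, T. and Wong, T.-K. L. (2026). Shape-constrained density estimation with Wasserstein projection. arXiv:2603.08939.

Villani, C. (2003). *Topics in Optimal Transportation.* American Mathematical Society, Providence.

Wendland, H. (2005). *Scattered Data Approximation.* Cambridge University Press, Cambridge.

Wolters, M. A. (2012). A greedy algorithm for unimodal kernel density estimation by data sharpening. *J. Statist. Software* **47**(6), 1-26.

Xu, M. and Samworth, R. J. (2021). High-dimensional nonparametric density estimation via symmetry and shape constraints. *Ann. Statist.* **49**, 650-672.
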